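# Optimal Total Variation Guarantees for Kernelized Stein Discrepancies on Biological Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The KSD-B of Amin, Weinstein and Marks compares a sample of variable-length sequences with a model known only up to normalization. Their main theorem says that a vanishing KSD-B forces convergence to the model. It gives no rate, and its tail assumption fails for some lag-two autoregressive models. We instead assume a lower bound on the model's stopping probability. This holds for transformers, finite-range energy-based models, profile hidden Markov models, and their posteriors under bounded log-likelihoods. For every such model we construct a bounded kernel, computable from probability ratios, whose KSD-B tends to zero exactly when the sample converges. We determine, up to a constant, the total variation error that a given value of this KSD-B certifies, and prove that no kernel that detects convergence does better. One explicit kernel serves all of these models that have fading memory, whereas no kernel serves all autoregressive models. Finally, a model of full support admits an integrable kernel that detects non-convergence if and only if its mean length is finite.

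## 1 Introduction

Sequence design often requires sampling from an energy-based model, or from an autoregressive prior reweighted by a predicted phenotype. These distributions have unknown normalizing constants, and their samplers are approximate. The KSD-B [Amin et al., 2022, 2023] is a kernelized Stein discrepancy that can be evaluated in this setting. To use it as a certificate of sample quality, one needs to know for which models a small value implies a small error, and how small that error is.

Theorem 3.2 of Amin et al. [2022] gives a first answer: if the KSD-B of $q_n$ tends to zero, then $q_n$ converges to the model $p$. The theorem has three limitations. It is qualitative. It requires deletions to outpace insertions by a growing margin at every long sequence, which can fail for a lag-two autoregressive model (their Proposition A.22). And it requires an unbounded Stein test function, so the KSD-B can stay large even when $q_n$ converges to $p$.

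In this paper we remove all three limitations for models whose stopping probability is bounded below. First, we build bounded kernels for which
$$\sup\{\|q-p\|_{\rm TV}:\text{KSD-B}(q)\le\epsilon\}\ \asymp\ \Phi_p(\epsilon):=\sup\Big\{\sum_X x(X):0\le x\le p,\ \|x\|_2\le\epsilon\Big\}.$$
These kernels detect convergence, and no kernel that does so has a rate of smaller order. Second, we study when the kernel can be chosen without knowing the model. This is possible for models with fading memory and for hidden Markov models, and impossible for general autoregressive models. Third, we drop the stopping assumption and identify exactly which models admit an integrable kernel that detects non-convergence.

Convergence control through a coercive test function is due to Gorham and Mackey [2017], and Hodgkinson et al. [2020] extended it to locally compact spaces. On $\mathbb R^d$, Barp et al. [2024] replaced coercivity by a condition that bounded functions can meet, and so obtained Stein discrepancies that metrize weak convergence. Quantitative Euclidean bounds appear in Kanagawa et al. [2022] and, for maximum mean discrepancies, in Vayer and Gribonval [2023]. Srinivasan et al. [2026] treat finite binary spaces. We know of no earlier rate for the KSD-B. Our kernels emphasize edits at the end of a sequence, which Baum et al. [2023] also considered. These edits form a tree, on which we solve the Stein equation by a standard flow construction [Lyons and Peres, 2016]. Our stopping assumption says that $p(X)$ estimates the mass of the subtree at $X$ within a constant factor, a condition familiar from Sinclair and Jerrum [1989]. The key step is that it makes errors contract in $\ell^2$ from one length to the next.

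## 2 The KSD-B and kernels on the ends of sequences

In this section we recall the discrepancy of Amin et al. [2022] and introduce the kernels we will use.

**The KSD-B.** Let $S$ be the set of finite strings over an alphabet $\mathcal B$ of size $b\ge2$. Let $m(X,Y)$ count the single substitutions, insertions and deletions that turn $X$ into $Y$. It is symmetric, and $\sum_Ym(X,Y)=b(2|X|+1)$. Pairs with $m>0$ are *edges*. A *vector field* is an antisymmetric function on edges. A *vector field kernel* $k$ is one whose reproducing kernel Hilbert space $\mathcal H_k$ consists of vector fields. It is *deltable* if $\mathcal H_k$ contains every finitely supported vector field.

Throughout, $p$ has infinite connected support, and every $q$ is supported in $\operatorname{supp}(p)$. We use the Metropolis form of the locally balanced rates [Zanella, 2020]:
$$T_{p,X\to Y}=m(X,Y)\Big(1\wedge\frac{p(Y)}{p(X)}\Big),\qquad \mathcal T_pf(X)=\sum_YT_{p,X\to Y}f(X,Y),$$
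$$\text{KSD-B}_{p,k}(q)=\sup_{\|f\|_k\le1}|E_q\mathcal T_pf|.$$
The value is $\infty$ if some $\mathcal T_pf$ is not $q$-integrable. We call $q$ *$p,k$-integrable* if $E_qA<\infty$, where
$$A(X)=\sum_YT_{p,X\to Y}\sqrt{k((X,Y),(X,Y))}.$$
If $p$ is $p,k$-integrable, then $\text{KSD-B}_{p,k}(p)=0$.

**Measuring the strength of a guarantee.** Define
$$\omega(\epsilon)=\sup\{\|q-p\|_{\rm TV}:\text{KSD-B}_{p,k}(q)\le\epsilon\},\qquad G(L)=1\vee\max_{X\in\operatorname{supp}(p),\,|X|\le L}\ \sup_{\|f\|_k\le1}|\mathcal T_pf(X)|.$$
On $S$, convergence in distribution is the same as convergence in total variation. So the KSD-B *detects non-convergence* exactly when $\omega(\epsilon)\to0$ as $\epsilon\to0$. It *detects convergence* if $q_n\to p$ always implies $\text{KSD-B}_{p,k}(q_n)\to0$. This happens exactly when $\text{KSD-B}_{p,k}(p)=0$ and $G$ is bounded (Lemma A.1). Every bounded kernel has $G(L)=O(L)$.

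**Kernels on end edges.** Let $X^-$ be $X$ without its last letter, and call $\{X,X^-\}$ an *end edge*. A function $\varphi$ on nonempty sequences defines a vector field by
$$f_\varphi(X,X^-)=-f_\varphi(X^-,X)=\varphi(X)/m(X,X^-),$$
with $f_\varphi=0$ on other edges. For a scalar kernel $\kappa$, let $\kappa^{\rm end}$ be the vector field kernel whose space is $\{f_\varphi:\varphi\in\mathcal H_\kappa\}$, with norm $\|\varphi\|_\kappa$.

Let $k_0$ be the vector field kernel under which distinct edges are orthogonal, with $\sqrt{k_0(e,e)}=1/m(e)$ on end edges and $\sqrt{k_0(e,e)}=1/(|X|\vee|Y|)$ on other edges $e=(X,Y)$. It is bounded and deltable. For $k=k_0+\kappa^{\rm end}$ and any $p$,
$$A(X)\le1+4b+(b+1)\max_{1\le|Y|\le|X|+1}\sqrt{\kappa(Y,Y)}.\tag{1}$$
So if $\kappa$ is bounded, then $p$ is $p,k$-integrable and $G$ is bounded.

## 3 Detecting non-convergence at the optimal rate

In this section we state our results. The proofs are in the appendix.

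**Many models stop uniformly.** Let $\pi(X)=\sum_{Z\in S}p(XZ)$ be the probability of the prefix $X$. When $p$ is written autoregressively, $p(X)/\pi(X)$ is the probability of stopping after $X$. We never need to evaluate $\pi$.

**Definition 3.1.** *We say $p$ stops uniformly if there are $\delta\in(0,1)$ and $L_0$ such that $p(X)\ge\delta\pi(X)$ whenever $|X|\ge L_0$.*

Let $\ell(X,X')$ be the length of the longest common suffix, and put
$$\operatorname{var}_j(r)=\sup\{|r(X)-r(X')|:\ell(X,X')\ge j\}.$$
We say $p$ has *fading memory* if $p(X)=r(X)p(X^-)$ for all long $X$, for some bounded $r\ge0$ with $\operatorname{var}_j(r)\to0$.

**Proposition 3.2.** *The following distributions stop uniformly.*

*(A) Autoregressive models with stopping probabilities bounded below, and finite hidden Markov models (HMMs) in which every state can stop.*

*(B) Finite HMMs with positive emission probabilities whose only cycles are self-loops. These include the profile HMMs of Amin et al. [2022].*

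*(C) Distributions of full support for which $r(X)=p(X)/p(X^-)$ has bounded logarithm and either $\sum_j\operatorname{var}_j(\log r)<\infty$, or $\operatorname{var}_j(\log r)\to0$ and $|X|$ has an exponential moment.*

*(D) Any uniformly stopping distribution reweighted by a likelihood with bounded logarithm.*

Part (A) includes fixed-depth softmax transformers with bounded position embeddings, whose stopping probabilities are bounded below [Du et al., 2023, proof of Theorem 5.9]. Part (C) includes every normalizable model $p(X)\propto\exp(-\sum_iE(X_i,\dots,X_{i+j}))$ with real-valued $E$, with no further tail condition. These energy-based models have fading memory, as do finite-lag autoregressive models with positive stopping probabilities.

**The KSD-B attains the optimal rate.** Suppose $p$ stops uniformly, and fix an integer $R$ with $(1-\delta)^R\le\delta/2$. Define
$$\varphi_p(X)=\frac{\sum_{|Z|<R}p(XZ)}{p(X)\wedge p(X^-)}\quad\text{for }X\in\operatorname{supp}(p),\ |X|>L_0,$$
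and $\varphi_p=0$ elsewhere. Each value needs a bounded number of unnormalized probabilities. The *look-ahead kernel* and the *suffix kernel* are
$$k_{\rm look}=k_0+(\varphi_p\otimes\varphi_p)^{\rm end},\qquad k_{\rm suf}=k_0+(2-2^{-\ell})^{\rm end}.$$
The suffix kernel does not depend on $p$. Write $G_\epsilon=G\big(\tfrac2\delta\log\tfrac1\epsilon\big)$. Our main result is the following.

**Theorem 3.3.** *Suppose $p$ stops uniformly.*

*(A) The kernel $k=k_{\rm look}$ is bounded, and $\text{KSD-B}_{p,k}(q_n)\to0$ if and only if $q_n\to p$ in distribution. Moreover $\omega(\epsilon)\asymp\Phi_p(\epsilon)$ as $\epsilon\to0$.*

*(B) If $p$ has fading memory, the same holds for $k=k_{\rm suf}$.*

*(C) Every vector field kernel with $\text{KSD-B}_{p,k}(p)=0$ has $\omega(\epsilon)\ge\Phi_p(\epsilon)/(16G_\epsilon)$ for small $\epsilon$. In particular, every kernel that detects convergence has $\omega\gtrsim\Phi_p$.*

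The Hölder exponent of this rate is explicit.

**Corollary 3.4.** *Suppose $p$ stops uniformly, and let*
$$\alpha=\inf\Big\{t>0:\sum_Xp(X)^t<\infty\Big\},\qquad\theta=\frac{2(1-\alpha)}{2-\alpha}.$$
*Then $\theta>0$. In cases (A) and (B) of Theorem 3.3, for every $0<s<\theta$,*
$$\|q-p\|_{\rm TV}\le C_s\,\text{KSD-B}_{p,k}(q)^s\quad\text{for all }q.$$
*For $s>\theta$, this fails for every kernel with $\text{KSD-B}_{p,k}(p)=0$ and $\log G(L)=o(L)$, and so for every bounded kernel.*

For example, $p(X)\propto(be^\mu)^{-|X|}$ has $\theta=2\mu/(2\mu+\log b)$. The exponent is small when typical sequences are long, and no bounded kernel can improve it.

Theorem 3.3 contradicts Proposition A.9 of Amin et al. [2022], which asserts that every bounded kernel fails for a particular bounded reweighting of this geometric model. The proof of that proposition uses $p$ conditioned on $|X|\le L$. Those distributions do converge to $p$, so they are not a counterexample.

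**Existing kernels can be given a rate.** Call a vector field $f$ a *barrier* if $\liminf\mathcal T_pf(X)>0$ as $|X|\to\infty$ in $\operatorname{supp}(p)$. Every kernel that detects non-convergence has a barrier in its space (Lemma A.2).

**Theorem 3.5.** *Suppose $p$ stops uniformly and $k=k_0+k'$, where $\mathcal H_{k'}$ contains a barrier. If $p$ is $p,k$-integrable and $\log G(L)=o(L)$, then $\omega(\epsilon)\lesssim G_\epsilon\Phi_p(\epsilon)$.*

For instance, take a profile HMM and any bounded kernel covered by the theorem of Amin et al. [2022]. Adding $k_0$ gives $\omega(\epsilon)\lesssim\Phi_p(\epsilon)\log(1/\epsilon)$, and keeps the original kernel's notion of sequence similarity.

**One kernel can serve many models, but not all.** HMMs need not have fading memory. One kernel still handles all those that stop uniformly, whatever their number of states.

**Theorem 3.6.** *There is a vector field kernel $k$ such that every uniformly stopping finite HMM $p$ is $p,k$-integrable and has $\omega(\epsilon)=\epsilon^{o(1)}\Phi_p(\epsilon)$.*

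Without a restriction on the model class, the kernel has to depend on the model, as $k_{\rm look}$ does.

**Theorem 3.7.** *For every vector field kernel $k$ there is an autoregressive model $p$, with all letter and stopping probabilities bounded below by a positive constant, such that either $p$ is not $p,k$-integrable or the KSD-B does not detect non-convergence. If $k$ is bounded, the second alternative holds.*

**Finite mean length is the exact limit.** We finally allow arbitrary tails. Fix $o\in\operatorname{supp}(p)$, and let $d(X)$ be the graph distance from $o$ within $\operatorname{supp}(p)$. If $p$ has full support, we may take $d(X)=|X|$.

**Theorem 3.8.** *The following are equivalent.*

*(A) $E_pd<\infty$.*

*(B) For some vector field kernel $k$, $p$ is $p,k$-integrable and the KSD-B detects non-convergence.*

*(C) For some vector field kernel $k$, $p$ is $p,k$-integrable, the KSD-B detects convergence, and $\omega\asymp\Phi_p$.*

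This covers every model satisfying the tail assumption of Amin et al. [2022]. Under that assumption $f(X,Y)=|X|-|Y|$ is a barrier and the total jump rate is $p$-integrable, so $k_0+f\otimes f$ satisfies (B) by Lemma A.2. The kernel we construct for (C) uses normalized probabilities, so (C) is only an existence statement.

## 4 Conclusion

For uniformly stopping models, a bounded kernel makes convergence of the KSD-B equivalent to convergence in distribution, with the best possible total variation guarantee. For finite-range energy-based models, and for finite-lag autoregressive models with positive stopping probabilities, one closed-form kernel suffices.

Our constants depend on the model, and we have not studied test power. The look-ahead kernel needs on the order of $b^R$ model evaluations per value of $\varphi_p$, which is impractical when $\delta$ is small. Theorem 3.7 shows that dependence on the model cannot be avoided, and it would be useful to make that dependence cheaper.

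## A Proofs

Section A.1 fixes notation. Section A.2 proves the upper and lower bounds on $\omega$. Section A.3 verifies uniform stopping for the models of Proposition 3.2. Section A.4 constructs the kernels and proves the impossibility result.

### A.1 Notation

Constants $C$ may depend on $p$ and $k$, but not on $q$ or $\epsilon$. We write $\lesssim$ for inequality up to such a constant, and $\asymp$ when this holds in both directions. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ use counting measure, and $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$.

Put $c(X,Y)=m(X,Y)(p(X)\wedge p(Y))$. It is symmetric and equals $p(X)T_{p,X\to Y}$ on the support. Let $\delta_{(X,Y)}$ be the vector field equal to $1$ on $(X,Y)$, to $-1$ on $(Y,X)$, and to $0$ elsewhere. For a measure $q=up$ and an edge in the support,
$$E_q\mathcal T_p\delta_{(X,Y)}=c(X,Y)(u(X)-u(Y)).\tag{2}$$
Let $\psi_X=\sum_YT_{p,X\to Y}k_{(X,Y)}$, where $k_e=k(e,\cdot)$. Then $\mathcal T_pf(X)=(f|\psi_X)_k$ and $\|\psi_X\|_k\le A(X)$.

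We use two standard facts [Aronszajn, 1950]. The space of a sum of kernels contains the space of each summand, with no increase in norm. The unit ball for a kernel $\sum_if_i\otimes f_i$ is $\{\sum_it_if_i:\|t\|_2\le1\}$.

Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the positive values of $p$. For every $N$ we have $\Phi_p(\epsilon)\le\epsilon\sqrt N+\sum_{j>N}p_{(j)}$, and $\Phi_p(\epsilon)\ge\epsilon\sqrt N$ once $\epsilon\le\sqrt Np_{(N)}$. Hence
$$\Phi_p(\epsilon)\to0\quad\text{and}\quad\Phi_p(\epsilon)/\epsilon\to\infty\qquad(\epsilon\to0).\tag{3}$$

If $p$ stops uniformly, then for $|X|\ge L_0$ and integers $L\ge L_0$,
$$\sum_{z\in\mathcal B}\pi(Xz)\le(1-\delta)\pi(X),\qquad p(|X|\ge L)\le(1-\delta)^{L-L_0}.\tag{4}$$
For such $X$, $p(X)>0$ if and only if $\pi(X)>0$.

### A.2 Proofs of the bounds on the KSD-B

#### A.2.1 Qualitative detection

We begin with two elementary lemmas.

**Lemma A.1.** *(A) If $p$ is $p,k$-integrable, $f\in\mathcal H_k$ and $v$ is bounded, then*
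$$E_p[v\,\mathcal T_pf]=\frac12\sum_{(X,Y)}c(X,Y)f(X,Y)(v(X)-v(Y)).$$
*In particular $E_p\mathcal T_pf=0$.*

*(B) The KSD-B detects convergence if and only if $\text{KSD-B}_{p,k}(p)=0$ and $G$ is bounded.*

*Proof.* (A) We have $\sum c|f|\le\|f\|_kE_pA<\infty$, so we may pair each edge with its reverse.

(B) The constant sequence $q_n=p$ shows that $\text{KSD-B}_{p,k}(p)=0$ is necessary, so assume it. If $G$ is bounded, then $\text{KSD-B}_{p,k}(q)\le2(\sup G)\|q-p\|_{\rm TV}$. Otherwise choose $X_n$ with $t_n=1/\|\psi_{X_n}\|_k\to0$. Then $(1-t_n)p+t_n\delta_{X_n}$ converges to $p$ and has discrepancy $1$. ∎

Part (A) of the next lemma adapts the tightness arguments of Gorham and Mackey [2017], Hodgkinson et al. [2020] and Barp et al. [2024]. The proof uses only that $c$ is symmetric and positive on edges of the support, so it applies to other locally balanced rates. It also recovers Theorem 3.2 of Amin et al. [2022], including their scalar case, in which $\mathcal H_k$ consists of gradients $\nabla v(X,Y)=v(Y)-v(X)$.

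**Lemma A.2.** *(A) Suppose $k$ is deltable, or that $\mathcal H_k$ contains every $\nabla\delta_X$ and $E_p\sum_YT_{p,X\to Y}<\infty$. Suppose $\mathcal H_k$ contains a barrier $f$, and either $p$ is $p,k$-integrable or $\mathcal T_pf\to\infty$. Then the KSD-B detects non-convergence.*

*(B) For any vector field kernel, if the KSD-B detects non-convergence then $\mathcal H_k$ contains a barrier.*

*Proof.* (A) Let $\text{KSD-B}_{p,k}(q_n)\to0$. Every subsequence has a further subsequence that converges pointwise to a subprobability $up$. It suffices to show $u\equiv1$.

If $h\in\mathcal H_k$ is finitely supported, so is $\mathcal T_ph$, and hence $E_{up}\mathcal T_ph=0$. In the deltable case, (2) shows that $u$ is constant. In the gradient case, $h=\nabla\delta_X$ gives $\sum_YT_{p,X\to Y}(u(Y)-u(X))=0$. The jump chain is irreducible and has the finite invariant measure $X\mapsto\sum_Yc(X,Y)$. It is therefore recurrent, and the nonnegative harmonic function $u$ is again constant.

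Write $u\equiv a\le1$ and $g=\mathcal T_pf$, scaled so that $g\ge1$ outside a finite set. Note that $E_{q_n}g\to0$. If $g\to\infty$, this makes $(q_n)$ tight, so $a=1$. If $p$ is $p,k$-integrable, Fatou's lemma gives $-1=\lim E_{q_n}(g-1)\ge aE_p(g-1)=-a$, so $a=1$.

(B) Let $D_L$ be the closed convex hull of $\{\psi_X:X\in\operatorname{supp}(p),|X|\ge L\}$. If $0\in D_L$ for every $L$, there are finitely supported $q_L$, living on lengths at least $L$, with discrepancy at most $1/L$. This contradicts detection. So some $D_L$ has an element $f\ne0$ of minimal norm. It satisfies $\mathcal T_pf(X)=(f|\psi_X)_k\ge\|f\|_k^2$ for $|X|\ge L$. ∎

#### A.2.2 The upper bound

We first show that $k_0$ controls $q$ in $\ell^2$, up to an unknown multiple of $p$. A barrier then controls the remaining mass.

**Lemma A.3.** *Suppose $p$ stops uniformly, $k=k_0+k'$ and $\text{KSD-B}_{p,k}(q)\le\epsilon$. Fix $o\in\operatorname{supp}(p)$ and put $a=q(o)/p(o)$. Then $\|q-ap\|_2\le C\epsilon$.*

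*Proof.* Let $u=q/p$. Put $y=\pi\cdot(u-a)$ on the support and $y=0$ elsewhere. Since $p\le\pi$, it suffices to bound $\|y\|_2$.

Join each of the finitely many $X\in\operatorname{supp}(p)$ with $|X|\le L_0$ to $o$ by a fixed path in the support. Deltability and (2) give $|y(X)|\le C\epsilon$ for these $X$.

Now let $X\in\operatorname{supp}(p)$ with $|X|>L_0$. Then $X^-\in\operatorname{supp}(p)$, and we put
$$J(X)=(p(X)\wedge p(X^-))(u(X)-u(X^-)).$$
If $\varphi$ is supported on finitely many such $X$, then (2) gives $E_q\mathcal T_pf_\varphi=\sum\varphi J$. Also $\|f_\varphi\|_k\le\|f_\varphi\|_{k_0}=\|\varphi\|_2$. Hence $\|J\|_2\le\epsilon$.

By the definition of $y$,
$$y(X)=\frac{\pi(X)}{\pi(X^-)}\,y(X^-)+\frac{\pi(X)}{p(X)\wedge p(X^-)}\,J(X).$$
The second coefficient is at most $1/\delta$, because $\pi(X)\le p(X)/\delta$ and $\pi(X)\le\pi(X^-)\le p(X^-)/\delta$. By (4), the squares of the first coefficients over the children of one parent sum to at most $(1-\delta)^2$.

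Let $y_L$ and $J_L$ be the $\ell^2$ norms over sequences of length $L$. We have shown that
$$y_L\le(1-\delta)y_{L-1}+J_L/\delta\qquad(L>L_0).$$
Iterating and applying Young's convolution inequality,
$$\Big(\sum_{L\ge L_0}y_L^2\Big)^{1/2}\le\frac1\delta\Big(y_{L_0}+\frac\epsilon\delta\Big)\le C\epsilon.\qquad∎$$

*Proof of Theorem 3.5.* Let $\text{KSD-B}_{p,k}(q)\le\epsilon$. Put $x=q-ap$ as in Lemma A.3, with positive and negative parts $x_+$ and $x_-$. Since $q\ge0$ and $a\le1/p(o)$, we have $x_-\le Cp$. Also $\|x_-\|_2\le C\epsilon$. So $x_-/C$ is admissible in the definition of $\Phi_p$, and
$$\|x_-\|_1\le C\Phi_p(\epsilon).$$

Choose a barrier $f\in\mathcal H_k$ such that $g=\mathcal T_pf\ge1$ outside a finite set $F$. Since $E_pg=0$, we have $\sum xg=E_qg\le C\epsilon$. On $F$ we have $|x|\le C\epsilon$. Therefore
$$\|x_+\|_1\le C\epsilon+\sum_{X\notin F}x_+g\le C\epsilon+\sum_Xx_-|g|.$$
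Split the last sum at length $L=\frac2\delta\log\frac1\epsilon$. We have $|g(X)|\le\|f\|_kG(|X|)$ and $G(l)\le Ce^{\delta l/2}$. With (4), this gives
$$\sum_Xx_-|g|\le CG_\epsilon\Phi_p(\epsilon)+C\sum_{l>L}e^{\delta l/2}e^{-\delta l}\le CG_\epsilon\Phi_p(\epsilon)+C\epsilon.$$
By (3), $\|x\|_1\le CG_\epsilon\Phi_p(\epsilon)$ for small $\epsilon$. Finally $|1-a|=|\sum x|\le\|x\|_1$, so $\|q-p\|_1\le2\|x\|_1$. ∎

#### A.2.3 The lower bound

We perturb $p$ with random signs, as is standard in distribution testing [Paninski, 2008]. No stopping assumption is needed.

**Lemma A.4.** *If $\text{KSD-B}_{p,k}(p)=0$, then for all $L$ and $\epsilon>0$,*
$$\omega(\epsilon)\ge\frac{\Phi_p(\epsilon)-p(|X|>L)-2\epsilon}{8G(L)}.$$

*Proof.* Write $G=G(L)$. Let $0\le x\le p$ be supported on lengths at most $L$, with $\|x\|_2\le\epsilon$. For independent uniform signs $\sigma_X$, the quantity
$$G^{-2}\Big\|\sum_X\sigma_Xx(X)\psi_X\Big\|_k^2+\Big(\sum_X\sigma_Xx(X)\Big)^2$$
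has mean at most $2\epsilon^2$. Fix signs for which it is at most $2\epsilon^2$.

The nonnegative measure $p+\sigma x/(4G)$ has mass $N\ge3/4$. Let $q$ be its normalization. Then
$$\text{KSD-B}_{p,k}(q)=\frac{\|\sum_X\sigma_Xx(X)\psi_X\|_k}{4GN}\le\epsilon,$$
$$\|q-p\|_1\ge\|Nq-p\|_1-|N-1|\ge\frac{\sum x-2\epsilon}{4G}.$$
The supremum of $\sum x$ over such $x$ is at least $\Phi_p(\epsilon)-p(|X|>L)$. ∎

*Proof of Theorem 3.3(C).* Take $L=\frac2\delta\log\frac1\epsilon$. By (4), $p(|X|>L)\le C\epsilon^2$. By (3), the numerator in Lemma A.4 is then at least $\Phi_p(\epsilon)/2$ for small $\epsilon$. The last assertion follows from Lemma A.1(B). ∎

#### A.2.4 The Hölder exponent

*Proof of Corollary 3.4.* For $0<t<1$, concavity and (4) give $\sum_{|X|=L}p(X)^t\le Cb^{(1-t)L}(1-\delta)^{tL}$. This is summable for $t$ near $1$. So $\alpha<1$ and $\theta>0$.

The function $s(t)=2(1-t)/(2-t)$ decreases from $1$ to $0$ on $[0,1]$. Let $\alpha<t<1$ and $s=s(t)$. Since $t(1-s/2)+s=1$, Hölder's inequality gives
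$$\sum x\le\Big(\sum p^t\Big)^{1-s/2}\|x\|_2^s\qquad(0\le x\le p).$$
Thus $\Phi_p(\epsilon)\le C\epsilon^s$ for every $0<s<\theta$. With Theorem 3.3(A, B), proved in Section A.4.1, this gives the stated inequality.

Conversely, suppose the inequality holds with an exponent above $\theta$, for a kernel with $\text{KSD-B}_{p,k}(p)=0$ and $\log G(L)=o(L)$. Then $G_\epsilon=\epsilon^{-o(1)}$, so Theorem 3.3(C) gives $\Phi_p(\epsilon)\le C\epsilon^s$ for some $s>\theta$. Since $\Phi_p\le1$, this holds for all $\epsilon>0$. By (3), $s<1$, so $s=s(t)$ for some $0<t<\alpha$.

Let $x$ equal $p_{(N)}$ on the $N$ most likely sequences and $0$ elsewhere. Then $Np_{(N)}\le C(\sqrt Np_{(N)})^s$, which rearranges to $p_{(N)}\le CN^{-1/t}$. This forces $\alpha\le t$, a contradiction. ∎

### A.3 Distributions that stop uniformly

*Proof of Proposition 3.2.* (A) In both cases, the conditional probability of stopping after a nonempty prefix is bounded below.

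(B) Let there be $n$ emitting states, and let $\eta$ be the smallest nonzero parameter. Take $|X|=L>n^2$. The model terminates almost surely, so $\pi(X)$ is the total weight of the partial state paths $Z_1,\dots,Z_L$ emitting $X$.

A path of positive weight has at most $n$ runs, so one run has length greater than $n$. From $Z_L$ there is a route to termination through $j<n$ further states. Shorten the long run by $j$ and append this route. The result is a complete path $Z'$ with $L$ emissions.

Each run boundary moves by at most $j$, so $Z'$ and $Z$ differ in at most $nj\le n^2$ positions. At most $n$ transitions were added. Since all emission probabilities lie in $[\eta,1]$, the weight of $Z'$ emitting $X$ is at least $\eta^{n^2+n}$ times that of $Z$. We can recover $Z$ from $Z'$, $j$ and the state of the shortened run, so the map is at most $n^2$-to-one. Hence $p(X)\ge n^{-2}\eta^{n^2+n}\pi(X)$.

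(C) The sequences $XZ_1\cdots Z_j$ and $Z_1\cdots Z_j$ share their last $j$ letters. Put $V_n=\sum_{j=1}^n\operatorname{var}_j(\log r)$. For $|Z|=n$, multiplying the successive ratios gives
$$\frac{p(XZ)}{p(X)}\le e^{V_n}\frac{p(Z)}{p(\emptyset)}.$$
Hence $\pi(X)/p(X)\le p(\emptyset)^{-1}\sum_ne^{V_n}p(|Z|=n)$. The sum is finite if $V_n$ is bounded, or if $V_n=o(n)$ and the length has an exponential moment.

(D) A likelihood with values in $[c_1,c_2]$ replaces $\delta$ by $\delta c_1/c_2$. ∎

### A.4 Building kernels

#### A.4.1 The look-ahead and suffix kernels

The next lemma shows that a fixed approximation accuracy is enough to obtain a barrier. This is why the order of our bound does not depend on how fast memory fades.

**Lemma A.5.** *Suppose $p$ stops uniformly. Then $0\le\varphi_p\le1/\delta$. If $|\varphi-\varphi_p|\le\eta_0:=1/(4(b+1))$ on all sufficiently long sequences in $\operatorname{supp}(p)$, then $f_\varphi$ is a barrier.*

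*Proof.* The numerator of $\varphi_p(X)$ is at most $\pi(X)$, and $\pi(X)\le(p(X)\wedge p(X^-))/\delta$ as in Lemma A.3.

For any $\varphi$ and any nonempty $X\in\operatorname{supp}(p)$,
$$p(X)\mathcal T_pf_\varphi(X)=(p(X)\wedge p(X^-))\varphi(X)-\sum_{z\in\mathcal B}(p(Xz)\wedge p(X))\varphi(Xz).\tag{5}$$
Take $\varphi=\varphi_p$ and $|X|>L_0$. A child outside the support has $\pi(Xz)=0$, so the right side telescopes to
$$p(X)-\sum_{|Z|=R}p(XZ)\ \ge\ p(X)-(1-\delta)^R\pi(X)\ \ge\ p(X)/2.$$
By (5), changing $\varphi$ by at most $\eta_0$ on the support changes $\mathcal T_pf_\varphi$ by at most $(b+1)\eta_0=1/4$. ∎

*Proof of Theorem 3.3(A, B).* Both kernels have the form $k_0+\kappa^{\rm end}$ with $\kappa$ bounded. By (1) and Lemma A.1, $p$ is $p,k$-integrable, $G$ is bounded, and the KSD-B detects convergence. By Theorem 3.5, part (C) and (3), it remains to find $\varphi\in\mathcal H_\kappa$ such that $f_\varphi$ is a barrier.

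For $k_{\rm look}$, take $\varphi=\varphi_p$.

For $k_{\rm suf}$, note that on long sequences in the support, $\varphi_p$ agrees with
$$\tilde\varphi(X)=(1\vee r(X))\sum_{|Z|<R}\ \prod_{i=1}^{|Z|}r(XZ_1\cdots Z_i).$$
Since $r$ is bounded and $\operatorname{var}_j(r)\to0$, also $\operatorname{var}_j(\tilde\varphi)\to0$. Choose $j\ge1$ with $\operatorname{var}_j(\tilde\varphi)\le\eta_0$. Let $1_V$ indicate that a sequence ends with $V$, and put $\varphi=\sum_{|V|=j}\tilde\varphi(V)1_V$. Then $|\varphi-\tilde\varphi|\le\eta_0$ on lengths at least $j$. Moreover
$$2-2^{-\ell(X,X')}=\sum_{V\in S}2^{-|V|}1_V(X)1_V(X'),$$
so $\varphi\in\mathcal H_\kappa$. Lemma A.5 completes the proof. ∎

#### A.4.2 One kernel for hidden Markov models

*Proof of Theorem 3.6.* Cover the uniformly stopping HMMs by countably many classes $i=1,2,\dots$. Each class fixes the number of states, the set of nonzero parameters, a positive lower bound on those parameters, and $\delta$, $L_0$ and $R$. Models in one class have the same support. The logarithms of their nonzero parameters range over a bounded subset of some $\mathbb R^{D_i}$.

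The probability $p(X)$ is a sum of products of $2|X|+1$ parameters. So $\log p(X)$ is $(2|X|+1)$-Lipschitz in the log-parameters, for the maximum norm. It follows that $\log\varphi_p(X)$ is $C_i|X|$-Lipschitz wherever $\varphi_p(X)>0$. Since $\varphi_p\le1/\delta$, the same holds for $\varphi_p(X)$, with a larger constant.

Taking nets in parameter space, we obtain for each $L\ge1$ a set $\mathcal N_{i,L}$ of at most $C_iL^{D_i}$ functions $\mathcal B^L\to[0,1/\delta]$. For every $p$ in the class, some member is within $\eta_0$ of $\varphi_p$ on $\mathcal B^L$. Extend these functions by zero, and put
$$\kappa_i=\sum_{L\ge1}L^2\sum_{v\in\mathcal N_{i,L}}v\otimes v.$$
Summing one approximant for each length gives a function $\varphi$ with $|\varphi-\varphi_p|\le\eta_0$ and $\|\varphi\|_{\kappa_i}^2\le\sum_LL^{-2}$.

The diagonal of $\kappa_i$ grows polynomially in the length. So there are $t_i>0$ with $t_i\kappa_i(X,X)\le2^{-i}e^{(\log|X|)^2}$ for all nonempty $X$. Let $k=k_0+(\sum_it_i\kappa_i)^{\rm end}$.

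For every $p$ in any class, the second summand has a barrier in its space, by Lemma A.5. By (1) and (4), $p$ is $p,k$-integrable and $\log G(L)=o(L)$. Theorems 3.5 and 3.3(C) now give the result. ∎

#### A.4.3 Models with finite mean length

*Proof of Theorem 3.8.* By (3), (C) implies (B).

Assume (B). By Lemma A.2(B), there is $f\in\mathcal H_k$ with $\mathcal T_pf\ge1$ outside a finite set. Lemma A.1(A) with $v=d\wedge N$ gives
$$E_p[(d\wedge N)\mathcal T_pf]\le\tfrac12\|f\|_kE_pA.$$
Letting $N\to\infty$ proves (A).

Assume (A). Take a shortest-path spanning tree of $\operatorname{supp}(p)$ rooted at $o$. Let $\bar X$ be the parent of $X$, let $S_X$ consist of $X$ and its descendants, and put $\tau(X)=p(S_X)$. Then $\sum_{X\ne o}\tau(X)=E_pd$. For $Z\in\operatorname{supp}(p)$, define
$$F_Z(X)=p(Z)\big(\mathbb 1(Z\in S_X)-\tau(X)\big).$$
Let $f_Z$ be the vector field supported on tree edges with $f_Z(X,\bar X)=F_Z(X)/c(X,\bar X)$. Since $F_Z(o)=0$, every $X$ in the support satisfies
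$$p(X)\mathcal T_pf_Z(X)=F_Z(X)-\sum_{Y:\bar Y=X}F_Z(Y)=p(Z)\big(\mathbb 1(Z=X)-p(X)\big).$$
That is, $\mathcal T_pf_Z=\delta_Z-p(Z)$.

Let $k'=\sum_Zf_Z\otimes f_Z$. On a tree edge $e=(X,\bar X)$,
$$c(e)\sqrt{k'(e,e)}\le\sum_Z|F_Z(X)|\le2\tau(X).$$
So $k'$ is well defined and $p$ is $p,k'$-integrable. The description of its unit ball gives $\text{KSD-B}_{p,k'}(q)=\|q-p\|_2$, and in particular $\|\psi_X\|_{k'}\le\sqrt2$.

Thus for $k=k_0+k'$, $p$ is $p,k$-integrable and $G$ is bounded, so the KSD-B detects convergence. If $\text{KSD-B}_{p,k}(q)\le\epsilon$, then $(p-q)_+$ is admissible for $\Phi_p(\epsilon)$, and its sum is $\|q-p\|_{\rm TV}$. Hence $\omega\le\Phi_p$. Lemma A.4 with $L\to\infty$, together with (3), gives $\omega\gtrsim\Phi_p$. This proves (C). ∎

#### A.4.4 No kernel serves all autoregressive models

A kernel that grows exponentially fails to be integrable for some model. For any other kernel we choose a model at random, and build distributions of long sequences whose probability currents cancel.

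*Proof of Theorem 3.7.* Let $K(L)$ be the maximum of $1$ and of $k(e,e)$ over edges whose endpoints have length at most $L$.

*Case 1: $\log K(L)$ is not $o(L)$.* There are $\gamma>0$, integers $L_j\ge j^2$, and edges $e_j=(X_j,Y_j)$ with endpoints of length at most $L_j$, such that $\sqrt{k(e_j,e_j)}\ge e^{\gamma L_j}$. Choose $\eta\in(0,1)$ with $(1-\eta)e^\gamma>1$.

For $Z\in S$, define an autoregressive model $p_Z$ as follows. At each step, with probability $\eta$, it chooses uniformly among the $b$ letters and stopping. Otherwise it emits the letter of $Z$ at the current position, or stops if there is none. Put
$$p=\sum_{j\ge1}2^{-j-1}(p_{X_j}+p_{Y_j}).$$
All conditional probabilities of $p$ are at least $\eta/(b+1)$, because they are averages of those of the components. Also $c(e_j)\ge2^{-j-1}(1-\eta)^{L_j+1}$. So $c(e_j)\sqrt{k(e_j,e_j)}\to\infty$, and $p$ is not $p,k$-integrable.

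*Case 2: $\log K(L)=o(L)$.* This includes bounded kernels. Put $W=b+1$. Let $w(X)$, $X\in S$, be independent and uniform on $\{1,W\}$, and let
$$p(X)\propto W^{-|X|}w(X).$$
Both $p(X)$ and $\pi(X)$ are within constant factors of $W^{-|X|}$. So all conditional probabilities are bounded below. On an edge with $|X|=|Y|+1$ we have $p(Y)\ge p(X)$, and therefore
$$T_{p,X\to Y}=m(X,Y),\qquad T_{p,Y\to X}=m(X,Y)\frac{w(X)}{Ww(Y)}.$$

Let $U=b(W+1)/(2W)$. Then $U\ge4/3$ and $U/W\le1/2$. Fix $n\ge1$. Put $w_L=1$ for $L<2n$ and $w_L=W$ for $L\ge2n$. Define $Q_n,\dots,Q_{3n}$ by $Q_{2n}=1$ and $Q_{L+1}=UQ_L/w_L$. All $Q_L$ are at most $1$, and $Q_n,Q_{3n}\le(3/4)^n$. Define a measure by
$$\nu_n(X)=2Q_Lb^{-L}\,\mathbb 1(w(X)=w_L)\quad\text{for }L=|X|\in[n,3n],$$
and $\nu_n=0$ elsewhere. Orienting each edge once,
$$\sum_X\nu_n(X)\psi_X=\sum_eI(e)k_e,\qquad I(X,Y)=\nu_n(X)T_{p,X\to Y}-\nu_n(Y)T_{p,Y\to X}.\tag{6}$$

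Call an edge *interior* if both endpoints have length in $[n,3n]$. The other edges have $\sum|I(e)|\le Cn(Q_n+Q_{3n})$. Their contribution to (6) has norm at most $Cn(3/4)^nK(3n+1)^{1/2}$, which tends to zero.

On every interior edge, $I$ has mean zero. For substitutions this follows by exchanging $w(X)$ and $w(Y)$. For $|Y|=L$ and $|X|=L+1$, the recursion for $Q$ gives
$$E\,I(X,Y)=m(X,Y)\Big(Q_{L+1}b^{-L-1}-Q_Lb^{-L}\frac{W+1}{2Ww_L}\Big)=0.$$
Each $I(e)$ depends only on $w$ at the endpoints of $e$, so currents on vertex-disjoint edges are independent. For $n\le|X|\le3n$ we also have the deterministic bound $\sum_Y|I(X,Y)|\le Cnb^{-|X|}$. Expanding the square, only pairs of edges with a common vertex contribute, and so
$$E\Big\|\sum_{e\text{ interior}}I(e)k_e\Big\|_k^2\le K(3n)\sum_{L=n}^{3n}b^L(Cnb^{-L})^2\le Cn^2K(3n)b^{-n}.$$
This is summable in $n$. Hence the norm of (6) tends to zero almost surely.

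The mass of $\nu_n$ at length $2n$ has mean $1$ and variance $b^{-2n}$, so it tends to $1$ almost surely. Fix a realization of $w$ for which both limits hold, and for large $n$ put $q_n=\nu_n/\nu_n(S)$. Then $\text{KSD-B}_{p,k}(q_n)\to0$. But $q_n$ is supported on lengths at least $n$, so it does not converge to $p$. ∎
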